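# Rare States and the Square-Root Threshold in the Identification of Known-Sensor Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can the transition matrix of a hidden Markov model with a known sensor be estimated at the maximum likelihood rate in polynomial time? We show that the answer changes abruptly when the rarest hidden state is visited $\sqrt N$ times in $N$ observations. Suppose that every state is visited at least about $N^a$ times. For $a>1/2$, we construct a polynomial-time estimate of the transition matrix with Kullback–Leibler loss of order $1/N$, up to factors polynomial in $\log N$ and the conditioning of the sensor. Transition probabilities may be zero, and the mixing time does not enter the bound. For $a<1/2$, maximum likelihood still attains $1/N$. However, under the bipartite planted clique conjecture, no polynomial-time method improves the exponent of the $N^{-1/2}$ rate achieved by the method of moments.

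## I. Introduction

Identifying a *hidden Markov model* (HMM) by maximum likelihood is a non-convex problem. Mattila, Rojas, Krishnamurthy and Wahlberg [1] showed that a known sensor removes this difficulty asymptotically: a convex moment fit followed by one Newton–Raphson step is efficient. Their theorem concerns one fixed system, with positive transition probabilities and a lower bound on the stationary distribution, as the record length $N$ tends to infinity.

A finite record usually contains states and transitions that are rare relative to its length. Does the conclusion of [1] survive? We show that, at the level of rates, positivity of the transitions can be dropped. The lower bound on the stationary distribution, in contrast, marks a computational boundary.

Suppose that each state has at least $N^a$ expected visits. We obtain the following rates for the Kullback–Leibler (KL) loss per observation.

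| | $0<a<1/2$ | $a>1/2$ |
|---|---|---|
| Unlimited computation | $N^{-1}$ | $N^{-1}$ |
| Polynomial time | $N^{-1/2}$ | $N^{-1}$ |

The lower right entry requires a new method. Estimating a zero transition probability by $N^{-1/2}$ can already cost order $N^{-1/2}$ in KL loss, and moments locate the row of a rare state only to within $N^{1/2-a}$. Moreover, several transitions can each be concealed by sensor noise while their joint occurrence is plainly visible. The data then determine a product of transition probabilities much better than its factors, and an estimate must reproduce all such products at once.

The contributions of this paper are:

- an estimator of the transition matrix that attains the rate $1/N$ for every $a>1/2$, with a run-time exponent that does not depend on the number of states;
- a fitting criterion which sorts hidden paths by the small transitions they contain, and on which a damped Gauss–Newton iteration provably reaches the statistical error level;
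- a conditional lower bound which, for every $a<1/2$, matches the exponent attained by moments and applies to arbitrary predictors.

Section II formulates the problem and Section III describes the algorithm. Section IV states the results. Full proofs are in the appendices.

### Related Work

Convex moment estimators for a known sensor are due to Kontorovich, Nadler and Weiss [2] and were combined with a likelihood step in [1]. The Frobenius error bound in [2] is proportional to a mixing constant times $\pi_{\min}^{-2}N^{-1/2}$, where $\pi_{\min}$ is the least stationary probability. It is therefore informative only for $a>3/4$. A recent finite-record analysis of pair-moment inversion appears in [3, Sec. 9.7].

Spectral methods [4], [5] do not need the sensor, but their guarantees also deteriorate polynomially as a state becomes rare. Han, Jiang and Wu [6] obtain the optimal KL prediction risk for arbitrary HMMs with $X$ states and $Y$ outputs, in time $N^{O(X^2+XY)}$. The hardness results of [4], [6] concern models without rank conditions. For directly observed chains, parametric rates free of mixing constants are available [7].

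We know of no earlier method, with run-time exponent independent of $X$, that retains the rate $1/N$ when $\pi_{\min}$ is a negative power of $N$. Nor do we know of an earlier computational lower bound on the rate for a known, well-conditioned sensor.

Several of our tools are borrowed. Likelihoods of short windows go back to Rydén [8], and their Hellinger analysis follows Barron and Cover [9]. Filter forgetting without mixing, and its proof by a square-root potential, are due to Golowich, Moitra and Rohatgi [10]; we include a short proof of the version we need. Step 4 below is a finite-horizon Doob transform. The hardness assumption and the style of the reduction come from Brennan and Bresler [11].

## II. Preliminaries and Problem Formulation

Inequalities between vectors or measures are elementwise, and $\mathbf 1$ is the vector of ones. For nonnegative measures on a finite set, $H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. The Hellinger distance $H$ is a metric, and it cannot increase under marginalization or passage through a channel.

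### A. Problem Formulation

The hidden chain $x_1,\dots,x_N$, with $N\ge3$, has $X\geq2$ states and transition matrix $P$. It starts from a stationary distribution $\pi$. The outputs $y_t$ take $Y$ values and are conditionally independent, with $\Pr[y_t=y\mid x_t=i]=B_{iy}$.

As in [1], the sensor $B$ is known, positive and of rank $X$. Let $\sigma$ be the minimum of its smallest entry and its $X$th singular value, and put
$$\Gamma=\sigma^{-1}\log N .$$
Since $X\le Y\le1/\sigma$, powers of $\Gamma$ absorb all polynomial dependence on the dimensions.

For a signed measure $\mu$ on hidden paths, the induced measure on output strings is
$$\mathcal B\mu(y)=\sum_x\mu(x)\prod_tB_{x_ty_t}.$$

Let $\mathbb P$ be the true law of $N$ outputs. The loss of a candidate law $Q$ is its expected excess log-loss per observation on an independent validation record,
$$D(Q)=N^{-1}\,\mathrm{KL}(\mathbb P\,\|\,Q).$$
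For a stochastic matrix $\hat P$, we write $D(\hat P)$ for the loss of the HMM $(\hat P,B)$ with uniform initial distribution.

**Problem 1.** Given $B$ and $y_1,\dots,y_N$, compute in polynomial time a stochastic matrix $\hat P$ with $D(\hat P)$ as small as possible.

Even a perfect sensor says nothing about states that the chain fails to visit. We therefore work on the event
$$\mathcal E=\big\{N\pi_i/2\le\#\{t\le N:x_t=i\}\le2N\pi_i\ \text{ for all } i\big\}.$$
It has high probability, for example, when $N\pi_{\min}$ is a large multiple of $\log X$ times the mixing time [12]. No other property of the dynamics is used.

## III. Polynomial-Time Four-Step Algorithm

Fix $a\in(1/2,1)$ and set
$$L=\lceil20\sigma^{-3}\log N\rceil,\quad T=2L+1,\quad n=N-T+1,$$
$$\tau=N^{-(a-1/2)/3},\qquad k=\lceil6/(a-1/2)\rceil .$$
The data are read through the windows $w_t=(y_t,\dots,y_{t+T-1})$, $t\le n$. If a step is undefined or exceeds its time bound, the algorithm returns an arbitrary stochastic matrix.

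### Step 1. Method of Moments

Let $G=(BB^{\mathsf T})^{-1}B$, so that $GB^{\mathsf T}=I$ and $|G_{iy}|\le1/\sigma$. Compute
$$\bar\nu_i=\frac1n\sum_{t\le n}G_{iy_t},\qquad \bar P_{ij}=\frac1{n\bar\nu_i}\sum_{t\le n}G_{iy_t}G_{jy_{t+1}},$$
with $\bar P_{ij}$ clipped to $[0,1]$, and set to zero if $\bar\nu_i\le0$. Call the transition $(i,j)$ *small* if $\bar P_{ij}<\tau$ and *large* otherwise.

Define $\nu^0=(1-\tau)\bar\nu$. Let $P^0_{ij}=(1-\tau)\bar P_{ij}$ for large transitions and $P^0_{ij}=0$ for small ones.

### Step 2. Concave Likelihood Fit

Introduce variables $R_i$ and $R_{ij}$. For each hidden path of length $T$, expand
$$(\nu^0_{x_1}+R_{x_1})\prod_{t<T}(P^0_{x_tx_{t+1}}+R_{x_tx_{t+1}})=\sum_\gamma c_\gamma(x)R^\gamma,\tag{1}$$
where $\gamma$ ranges over multisets of variables. Each $c_\gamma$ is a nonnegative measure. Keep the nonzero ones with $|\gamma|\le k$ and normalize them to probability measures $\mu_\gamma$. Their number is $M\le(X^2+X+1)^k$.

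Call a probability vector of length $m$ a *grid vector* if its entries are positive multiples of $1/(2Nm)$. For every probability vector $\theta$, some grid vector dominates $(1-1/N)\theta$. To find one, round $(1-1/N)\theta+\mathbf 1/(Nm)$ down and add the deficit to one entry.

Find a grid vector $\hat\theta$ at which the concave function
$$\theta\mapsto\sum_{t\le n}\log\sum_\gamma\theta_\gamma\,\mathcal B\mu_\gamma(w_t)\tag{2}$$
is within 5 of its maximum over the simplex. Put $\hat\mu=\sum_\gamma\hat\theta_\gamma\mu_\gamma$. Let $\hat\mu_\ell$ be its marginal on the first $\ell$ states, and let $\hat q_\ell=\mathcal B\hat\mu_\ell$.

The measure $\hat\mu$ need not be Markov. The remaining steps extract a transition matrix from it.

### Step 3. Gauss–Newton Iteration over Path Classes

For a positive vector $v$ and a positive matrix $W$, neither of them normalized, let $\xi=(\log v_i,\log W_{ij})$ and
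$$m_\ell(\xi)(x)=v_{x_1}\prod_{t<\ell}W_{x_tx_{t+1}}.$$
Restrict $\xi$ to the box $\Xi$ given by
$$|\log(v_i/\bar\nu_i)|\le2\tau,\qquad |\log(W_{ij}/\bar P_{ij})|\le2\tau\ \text{ (large)},\qquad N^{-2}\le W_{ij}\le2\tau\ \text{ (small)}.$$

For a multiset $\alpha$ of small transitions, let $I_\alpha(x)$ indicate that the small transitions in the path $x$ form exactly $\alpha$. Define
$$\Phi_\ell(\mu)=\sum_y\frac{\mathcal B\mu(y)^2}{\hat q_\ell(y)+|\mathcal B\mu(y)|},\qquad F(\xi)=\max_{\ell\le T,\ |\alpha|\le k}\Phi_\ell\big(I_\alpha(\hat\mu_\ell-m_\ell(\xi))\big).\tag{3}$$

Put $\eta=N^{-2k-3}$, start anywhere in $\Xi$, and repeat the following $3\eta^{-2}$ times. Minimize, to accuracy $\eta^2$ over $\xi'\in\Xi$, the convex function
$$\max_{\ell,\alpha}\Phi_\ell\Big(I_\alpha\big(\hat\mu_\ell-m_\ell(\xi)-\eta\,\nabla m_\ell(\xi)\cdot(\xi'-\xi)\big)\Big).\tag{4}$$
Then replace $\xi$ by $\xi+\eta(\xi'-\xi)$. The sums defining $\Phi_\ell$ are evaluated by simulation from $\hat q_\ell$.

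### Step 4. Normalization

With the final $W$, put $h=W^L\mathbf 1$ and return
$$\hat P_{ij}=W_{ij}h_j/(Wh)_i .$$

## IV. Analysis

**Assumption 1.** For a fixed $a\in(0,1)$, every state satisfies $N\pi_i\ge N^a$.

We write $A\lesssim A'$ if $A\le\Gamma^CA'$ with $C$ depending only on $a$. A statement holds *typically* if the probability that $\mathcal E$ occurs and the statement fails is at most $1/N$.

Every HMM with sensor $B$ has predictive probabilities at least $\sigma$, so $D(\hat P)\le\log(1/\sigma)$ always. Our upper bounds are therefore trivial unless
$$N\ge\Gamma^{C_0},\tag{5}$$
where $C_0=C_0(a)$ is as large as we wish. We assume (5) in all lemmas. The exponents hidden in their statements do not depend on $C_0$.

Let $\nu$ be the empirical distribution of $x_1,\dots,x_n$. On $\mathcal E$, condition (5) gives
$$\pi/3\le\nu\le3\pi.\tag{6}$$
Let $p_\ell$ be the law of $\ell$ outputs of the true HMM started from $\nu$. The first three lemmas assume $a>1/2$ and describe Steps 2–4.

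**Lemma 1.** Step 2 takes polynomial time, and typically $H^2(p_T,\hat q_T)\lesssim1/N$.

**Lemma 2.** Step 3 takes polynomial time, and typically its output satisfies $H^2(p_\ell,\mathcal Bm_\ell)\lesssim1/N$ for all $\ell\le T$.

**Lemma 3.** Typically $\hat P\ge N^{-3}$, and there is a distribution $\hat\nu\ge N^{-3}$ such that the law $q$ of $L+1$ outputs of $(\hat\nu,\hat P,B)$ satisfies $H^2(p_{L+1},q)\lesssim1/N$.

**Lemma 4.** Under (6), any stochastic matrix with the properties in Lemma 3 has loss $\lesssim1/N$.

These lemmas give the first main result.

**Theorem 1.** Let Assumption 1 hold with $a>1/2$. The algorithm of Section III uses $(N/\sigma)^{C(a)}$ arithmetic operations, and typically
$$D(\hat P)\le\Gamma^{C(a)}/N .$$

*Proof (outline).*

1. The terms of degree above $k$ in (1) have mass at most $1/N$, so Step 2 fits an essentially correct mixture model.
2. Separating paths into the classes $I_\alpha$ amplifies the error by only a power of $\Gamma$.
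3. Within a class, the small transitions contribute a single scalar factor. Moving $\xi$ straight toward the truth therefore improves all badly fitted classes simultaneously.
4. Forgetting of the filter controls both the normalization and the passage from windows to long records.

Appendices A–D prove Lemmas 1–4, from which the theorem follows. ∎

The next statement provides two benchmarks, valid on both sides of the threshold. It is proved in Appendix E.

**Proposition 1.** Let Assumption 1 hold with any $a\in(0,1)$.

1. The moment estimate with rows $\hat P_{ij}\propto\bar P_{ij}+1/N$ typically has $D(\hat P)\lesssim N^{-1/2}$.
2. Maximizing the exact window likelihood, by exhaustive search over initial distributions and rows that are grid vectors, typically gives $D(\hat P)\lesssim1/N$.

The lower bound uses the bipartite planted clique conjecture [11, Conjecture 2.3].

**Assumption 2.** Consider an $n_1\times n_2$ matrix of independent fair bits, with $n_1$ and $n_2$ polynomially related. Under the alternative hypothesis, a uniformly random $k_1\times k_2$ submatrix is set to one. If $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$, no randomized polynomial-time test has both error probabilities tending to zero.

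A *learner* maps $B$ and $y_1,\dots,y_N$ to a law $Q$ whose probabilities can be evaluated in polynomial time. Every estimator of a transition matrix is a learner.

**Theorem 2.** Let Assumption 2 hold, and fix $a\in(0,1/2)$, $\varepsilon>0$ and $\kappa>0$. No randomized polynomial-time learner achieves
$$D(Q)\le\Gamma^\kappa N^{-1/2-\varepsilon}$$
with probability at least $2/3$ on every instance satisfying Assumption 1, $P>0$ and $\Pr[\mathcal E]\ge0.99$.

*Proof (outline).*

1. The rows of the bit matrix are concatenated into a record, in which planted rows are rare excursions of a hidden chain.
2. A full-rank sensor must reveal a little about which rows are planted. One guessed column suffices to simulate this information.
3. A learner with the stated loss predicts fresh rows better than the null model does, and so detects the submatrix.

Details are in Appendix F. ∎

## V. Conclusion

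With a known, positive, full-rank sensor, the parametric rate is attainable in polynomial time once every state is visited $N^{1/2+\varepsilon}$ times. Below $\sqrt N$ visits, and assuming bipartite planted clique, no polynomial-time refinement of the moment estimate improves its worst-case exponent.

The results concern rates, not the Cramér–Rao constant. The exponents in Theorem 1 are large and grow as $a$ approaches $1/2$, and we do not claim that the algorithm is practical. The critical case $a=1/2$ and sensors with zero entries remain open.

## Appendix A: Auxiliary Results

The upper bounds exclude three events, each of probability at most $N^{-2}$. These are the failure of (7) below, of a union bound over Lemma 5, and of the simulations in Step 3. Everything else is deterministic on $\mathcal E$.

### A. Accuracy of the moments

Given $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$, the variable $G_{iy_t}$ has mean $\mathrm I\{x_t=i\}$, and $G_{iy_t}G_{jy_{t+1}}$ has mean $\mathrm I\{x_t=i\}P_{ij}$. Apply the Azuma–Hoeffding inequality to even and odd times separately. With probability at least $1-N^{-2}$, all the sums in Step 1 are within $\rho=8\sigma^{-2}\sqrt{N\log N}$ of $n\nu_i$ and $n\nu_iP_{ij}$, respectively. Then
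$$|\bar\nu_i-\nu_i|\le\rho/n,\qquad|\bar P_{ij}-P_{ij}|\le4\rho/(n\nu_i).\tag{7}$$
The second bound is trivial when $n\nu_i<2\rho$.

Let $a>1/2$. By (5) and (6), the second bound in (7) is at most $\tau^2$. Consequently,
$$|\nu_i/\bar\nu_i-1|\le\tau,\qquad|P_{ij}/\bar P_{ij}-1|\le\tau\ \text{ (large)},\qquad P_{ij}\le2\tau\ \text{ (small)}.\tag{8}$$

For every $\xi\in\Xi$, the sum of $v$ and the row sums of $W$ are thus $1+O(X\tau)$. By (5), the masses of all $m_\ell(\xi)$ and the entries of $h$ lie in $[1/2,2]$. Also $3XT\tau\le\sqrt\tau$, so the choice of $k$ gives
$$2(3XT\tau)^{k+1}\le1/N.\tag{9}$$
A union bound over positions now shows that paths with more than $k$ small transitions have $m_\ell(\xi)$-mass at most $1/N$.

### B. Concentration without mixing

**Lemma 5.** Fix a positive function $\varphi$ on windows and $u>0$. With probability at least $1-e^{-u}$,
$$\sum_{t\le n}\log\varphi(w_t)\le n(\mathbb E_{p_T}\varphi-1)+Tu .$$

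*Proof.* For a residue $c$ modulo $T$, let
$$Z_c=\prod_{t\equiv c}\frac{\varphi(w_t)}{\mathbb E[\varphi(w_t)\mid x_t]}.$$
The windows in this product are disjoint, so the Markov property gives $\mathbb EZ_c=1$. The geometric mean of the $Z_c$ therefore has expectation at most one, and it exceeds $e^u$ with probability at most $e^{-u}$. Now use $\log z\le z-1$ and $\sum_t\mathbb E[\varphi(w_t)\mid x_t]=n\mathbb E_{p_T}\varphi$. ∎

### C. Forgetting without mixing

**Lemma 6.** Consider any Markov chain, possibly inhomogeneous, observed through $B$. If $|f|,|g|\le1$ and $\ell\in\{L,L+1\}$, then
$$\mathbb E\big|\mathrm{Cov}(f(x_1),g(x_{L+1})\mid y_1,\dots,y_\ell)\big|\le N^{-10}.$$

*Proof.* Let $r_t(i)=\mathbb E[f(x_1)\mid x_t=i,\ y_1,\dots,y_{t-1}]$. Conditioning also on $y_t$ does not change it. Let $U_t$ and $V_t$ be the conditional variances of $r_t(x_t)$ given the outputs up to times $t-1$ and $t$. Since
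$$r_{t+1}(x_{t+1})=\mathbb E[r_t(x_t)\mid x_{t+1},y_1,\dots,y_t],$$
we have $U_{t+1}\le V_t$.

Condition on $y_1,\dots,y_{t-1}$. If $U_t=0$ then $V_t=0$. Otherwise, let $b$ be the law of $x_t$ and standardize $r_t$ to a function $r$ of mean zero and variance one. Put $S_j(y)=\sum_ib_ir_i^jB_{iy}$ and
$$s_y=\frac{S_0+S_2}2,\qquad e_y=\Big(\frac{S_0-S_2}2\Big)^2+S_1^2 .$$
The $s_y$ are positive and sum to one, so
$$\mathbb E\sqrt{V_t/U_t}=\sum_y\sqrt{S_0S_2-S_1^2}=\sum_y\sqrt{s_y^2-e_y}\le1-\tfrac12\sum_ye_y .$$
The singular value bound on $B$ gives
$$\sum_ye_y\ge\sigma^2\sum_ib_i^2\Big[\Big(\frac{1-r_i^2}2\Big)^2+r_i^2\Big]=\sigma^2\sum_i\Big(b_i\frac{1+r_i^2}2\Big)^2\ge\frac{\sigma^2}X\ge\sigma^3 .$$
Hence $\mathbb E\sqrt{V_\ell}\le(1-\sigma^3/2)^\ell\le N^{-10}$. By the Cauchy–Schwarz inequality, the covariance in the statement has absolute value at most $\sqrt{V_\ell}$. ∎

## Appendix B: Proof of Lemma 1

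### A. Computation

Augment the hidden state by the multiset of variables used so far in (1). Forward–backward recursions on this state space evaluate and sample each $\mathcal B\mu_\gamma$ in polynomial time.

Restricting (2) to $\theta_\gamma\ge1/(NM)$ lowers its maximum by at most 2 and bounds its partial derivatives by $N^2M$. The projected subgradient method reaches accuracy 1 in polynomial time. Rounding to a grid vector loses at most 2 more.

### B. Accuracy

Write $p=p_T$ and $\hat q=\hat q_T$. Substitute $R_i=\nu_i-\nu_i^0$ and $R_{ij}=P_{ij}-P^0_{ij}$ into (1). This gives the true path law started from $\nu$.

By (8), these values are nonnegative, with $\sum_iR_i$ and every row sum at most $3X\tau$. By (9), the terms of degree above $k$ have mass at most $1/N$. Some mixture $q^*$ of the retained components therefore satisfies
$$\mathbb E_p\beta\le1/N,\qquad\text{where }\beta=(1-q^*/p)_+ .$$

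All window probabilities are at least $\sigma^T$. Put $\Lambda=T\log(1/\sigma)$. Treating $\beta\le1/2$ and $\beta>1/2$ separately gives
$$\log(p/q^*)\le2\Lambda\beta\le4\Lambda\log(1+\beta).$$

Apply Lemma 5 to $\varphi=1+\beta$ and to $\varphi=\sqrt{\hat q/p}$. These functions depend on the record only through $\nu$, the counts of output pairs and $\hat\theta$. There are at most $(N+1)^{X+Y^2}(2NM)^M$ possibilities, so some $u\lesssim1$ covers all of them with failure probability at most $N^{-2}$.

The first application gives $\sum_t\log(p/q^*)(w_t)\le4\Lambda(1+Tu)$. The second gives
$$nH^2(p,\hat q)\le\sum_t\log\frac{p}{\hat q}(w_t)+2Tu.\tag{10}$$
By the choice of $\hat\theta$, the right side is at most $5+4\Lambda(1+Tu)+2Tu\lesssim1$. ∎

## Appendix C: Proof of Lemma 2

### A. Multiplication by functions of the hidden path

Fix $\ell$ and omit it from the notation. The function $\psi(z,q)=z^2/(q+|z|)$ is jointly convex and homogeneous of degree one. It is increasing in $|z|$, decreasing in $q$ and 1-Lipschitz in $z$. Also, $\sqrt\psi$ is subadditive in $z$.

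It follows that $\Phi$ is convex and 1-Lipschitz for the $\ell^1$ norm. By Minkowski's inequality, $\sqrt\Phi$ is subadditive. Furthermore $\Phi(c\mu)\le\max(c,c^2)\Phi(\mu)$ for $c\ge0$, and for every $m\ge0$,
$$\tfrac12H^2(\hat q,\mathcal Bm)\le\Phi(\hat\mu-m)\le4H^2(\hat q,\mathcal Bm).\tag{11}$$

For a function $u$ of the hidden path, define
$$\|u\|=\inf\{\lambda>0:\Phi(u\mu/\lambda)\le\Phi(\mu)\text{ for all signed }\mu\}.$$
This quantity is homogeneous and submultiplicative, and it is subadditive by convexity of $\Phi$. It satisfies $\|1\|\le1$ and
$$\Phi(u\mu)\le\max(\|u\|,\|u\|^2)\,\Phi(\mu).$$

**Lemma 7.** $\|\mathrm I\{x_t=i\}\|\le\sigma^{-2}$.

*Proof.* Fix all outputs except $y_t$, and regard $f=\mathcal B\mu$ and $\hat q$ as functions of $y_t$. Let $Z=\sum|f|$ and $S=\sum\hat q$. Since $GB^{\mathsf T}=I$,
$$\mathcal B(\mathrm I\{x_t=i\}\mu)(y_t)=B_{iy_t}\sum_{y'}G_{iy'}f(y'),$$
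which has absolute value at most $B_{iy_t}Z/\sigma$. Positivity of the sensor gives $\hat q(y_t)\ge\sigma S$. These strings therefore contribute to $\Phi(\sigma^2\mathrm I\{x_t=i\}\mu)$ at most
$$\sum_{y_t}\psi(\sigma B_{iy_t}Z,\sigma S)\le\psi(Z,S)\le\sum_{y_t}\psi(f(y_t),\hat q(y_t)).$$
Sum over the other outputs. ∎

### B. The criterion is small at the truth

Let $\xi^*$ correspond to $v=\nu$ and $W_{ij}=\max(P_{ij},N^{-2})$. It lies in $\Xi$ by (8). We claim that
$$F(\xi^*)\lesssim1/N.\tag{12}$$

Call a path *admissible* if it has at most $k$ small transitions. The measure $\hat\mu_\ell$ is supported on admissible paths, because $P^0$ vanishes on small transitions. Let $m'$ be the restriction of $m_\ell(\xi^*)$ to admissible paths. It is within $2/N$ in $\ell^1$ of the true path law started from $\nu$. Lemma 1 and (11) give $\Phi(\hat\mu_\ell-m')\lesssim1/N$.

Let $s_t$ indicate that the transition at time $t$ is small. The function $I_\alpha$ is a sum of at most $T^k$ terms
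$$\prod_{t\in J}\mathrm I\{x_t=i_t\}\,\mathrm I\{x_{t+1}=j_t\}\prod_{t\notin J}(1-s_t),\qquad|J|\le k.$$
Expand the last product and delete all terms with more than $k$ factors $s_t$. This changes nothing on admissible paths. By Lemma 7, $\|s_t\|\le X^2\sigma^{-4}$, so the resulting function has norm at most $\Gamma^{O(k)}$. Multiplying $\hat\mu_\ell-m'$ by it proves (12).

### C. A common descent direction

**Lemma 8.** If $\xi\in\Xi$ and $F(\xi)\ge4F(\xi^*)$, the value of (4) at $\xi'=\xi^*$ is at most $(1-\eta N^{-2k}/2)F(\xi)$.

*Proof.* Fix $(\ell,\alpha)$ and write $g=I_\alpha\hat\mu_\ell$, $m=I_\alpha m_\ell(\xi)$ and $m^*=I_\alpha m_\ell(\xi^*)$. Then
$$m^*(x)=e^{c+V(x)}m(x).$$
Here $c$ collects the changes in the logarithms of the small transitions. It is the same for every path in the class, and $|c|\le2k\log N$. The function $V$ collects the changes in the initial weight and the large transitions, each of size at most $4\tau$. By Lemma 7 and (5),
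$$\|V\|\le4\tau TX^2\sigma^{-4}\le1/100 .$$

The derivative of $m$ in the direction $\xi^*-\xi$ is $\dot m=(c+V)m$. Define
$$\phi=\int_0^1e^{zc}\,dz\in[N^{-2k},N^{2k}],\qquad A=\phi^{-1}\int_0^1e^{z(c+V)}\,dz .$$
Then $m^*-m=\phi A\dot m$ and $\|A-1\|\le e^{1/100}-1$. By the geometric series, $E=1-1/A$ has $\|E\|\le1/64$. With $s=\eta/\phi\in[\eta N^{-2k},1]$, we obtain the identity
$$g-m-\eta\dot m=(1-s)(g-m)+s\big[(g-m^*)+E(m^*-m)\big].$$
The value of $\sqrt\Phi$ on the bracket is at most
$$\sqrt{F(\xi^*)}+\tfrac18\big(\sqrt{F(\xi^*)}+\sqrt{F(\xi)}\big)\le\tfrac{11}{16}\sqrt{F(\xi)} .$$
Since $(11/16)^2<1/2$, convexity gives $\Phi(g-m-\eta\dot m)\le(1-s/2)F(\xi)$. ∎

### D. Convergence

One update changes the logarithm of a path weight by at most $2T\eta\log N$. The linearization in (4) therefore has $\ell^1$ error at most $8(T\eta\log N)^2\le N\eta^2$.

Put $F_0=\max(4F(\xi^*),1/N)$. While $F>F_0$, Lemma 8 shows that each update lowers $F$ by at least
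$$\eta N^{-2k-1}/2-(N+1)\eta^2\ge\eta^2.$$
No update raises $F$ by more than $(N+1)\eta^2\le1/N$, because $\xi'=\xi$ is feasible. Initially $F\le3$. The output thus has $F\le F_0+1/N\lesssim1/N$.

Sum over the at most $(X^2+1)^k$ classes, using subadditivity of $\sqrt\Phi$. Then add the inadmissible paths, whose mass is at most $1/N$. This gives $\Phi_\ell(\hat\mu_\ell-m_\ell)\lesssim1/N$. The Hellinger bound follows from (11) and Lemma 1.

### E. Computation

The augmented recursions of Appendix B evaluate every summand of (4), and its gradient in $\xi'$, at any given output string.

The measure $c_\alpha$ has mass at most $T^k$. Its marginal on the first $\ell$ states dominates $I_\alpha m_\ell(\xi)/4$. Indeed, replacing $v$ and the large entries of $W$ by $\nu^0$ and $P^0$ loses a factor at most 2, as does continuing the path with $P^0$. Since $\hat\theta_\alpha\ge1/(2NM)$, condition (5) gives
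$$I_\alpha m_\ell(\xi)\le N^2\hat\mu_\ell .$$

Each term of the maximum in (4) is therefore an expectation under $\hat q_\ell$ of a convex function of $\xi'$ whose size and Lipschitz constant are polynomial in $N$. Apply Hoeffding's inequality on a net of $\Xi$. With polynomially many fresh simulated strings per iteration, (4) is approximated uniformly to within $\eta^2/3$ in all iterations, except with probability $N^{-2}$. The projected subgradient method minimizes each approximation to within $\eta^2/3$ in polynomial time. ∎

## Appendix D: Proofs of Lemmas 3 and 4

### A. Normalization

Let $e=W\mathbf 1-\mathbf 1$ and
$$r_i=\frac{(Wh)_i}{h_i}-1=\frac{(W^Le)_i}{h_i}.$$
Both vectors have entries $O(X\tau)$. We first prove the sharper bound
$$\pi_ir_i^2\lesssim1/N.\tag{13}$$

Let $g=\mathcal Bm_{L+1}$, and let $g'$ be the marginal of $\mathcal Bm_{L+2}$ on its first $L+1$ outputs. By Lemma 2, both are within Hellinger distance $\lesssim N^{-1/2}$ of $p_{L+1}$. As $g'\le2g$, it follows that $\sum(g'-g)^2/g\lesssim1/N$.

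After normalization, $m_{L+1}$ is an inhomogeneous Markov chain. Let $b_i(y)$ be its posterior probability of $x_1=i$. Under this chain, $g'(y)-g(y)=g(y)\,\mathbb E[e_{x_{L+1}}\mid y]$. Lemma 6 gives
$$v_i(W^Le)_i=\sum_xm_{L+1}(x)\,\mathrm I\{x_1=i\}\,e_{x_{L+1}}=\sum_yb_i(g'-g)+O(N^{-10}).$$
Since $\sum_yb_i^2g\le v_ih_i\le2v_i$, the Cauchy–Schwarz inequality bounds the absolute value of the right side by $\lesssim\sqrt{v_i/N}$. As $v_i\ge\pi_i/4$, this proves (13).

Let $\bar m=m_{L+1}h_{x_{L+1}}$. This is a marginal of $m_T$, so $H^2(\mathcal B\bar m,p_{L+1})\lesssim1/N$. Applying $G$ to the output at time $t$ gives
$$\bar m(x_t=i)\le(\nu^{\mathsf T}P^{t-1})_i+\sigma^{-1}\|\mathcal B\bar m-p_{L+1}\|_1\le4\pi_i,$$
by (5), (6) and $a>1/2$.

The path measure of $\hat P$ with initial weights $v_ih_i$ telescopes to
$$\tilde m(x)=\bar m(x)\prod_{t\le L}(1+r_{x_t})^{-1}.$$
Since $L\max_i|r_i|\le1/10$ by (5),
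$$H^2(\tilde m,\bar m)\le\sum_x\bar m(x)\Big(\sum_{t\le L}|r_{x_t}|\Big)^2\le4L^2\sum_i\pi_ir_i^2\lesssim1/N .$$

Hence $H^2(\mathcal B\tilde m,p_{L+1})\lesssim1/N$. Normalizing $\tilde m$ at most doubles the Hellinger distance to the probability measure $p_{L+1}$. Take $\hat\nu_i\propto v_ih_i$. The bounds $\hat\nu,\hat P\ge N^{-3}$ follow from $v\ge\pi/4$, $W\ge N^{-2}$ and $h_i\in[1/2,2]$. This proves Lemma 3. ∎

### B. From windows to long records

For a string $w$ of $L$ outputs, let $p^\lambda(\cdot|w)$ and $q^\lambda(\cdot|w)$ be the laws of the next output under $P$ and $\hat P$, with initial distribution $\lambda$. The superscript $i$ denotes a start in state $i$.

Expand $ND(\hat P)$ by the chain rule. The first $L$ terms total at most $L\log(1/\sigma)$. For $t>L$, the fitted predictor is $q^\lambda(\cdot|w)$, where $w$ consists of the last $L$ outputs and $\lambda\ge N^{-3}$ depends on the earlier ones. Giving the true predictor the additional information $x_{t-L}$ can only increase the expected divergence.

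All predictive probabilities are at least $\sigma$, so the divergence is at most $\sigma^{-1}$ times the squared $\ell^1$ distance. By (6), each term with $t>L$ is at most
$$3\sigma^{-1}\,\mathbb E\sup_{\lambda\ge N^{-3}}\|p^{x_1}(\cdot|w)-q^\lambda(\cdot|w)\|_1^2,$$
where $(x_1,w)$ is generated by $(\nu,P,B)$. Insert $p^\nu$ and $q^{\hat\nu}$, and bound the three resulting differences.

1. By Lemma 6,
$$\mathbb E\|p^{x_1}-p^\nu\|_1=\sum_{i,y}\mathbb E\big|\mathrm{Cov}(\mathrm I\{x_1=i\},B_{x_{L+1}y}\mid w)\big|\le XYN^{-10}.$$
2. The mean squared Hellinger distance between conditional laws is at most four times that between the joint laws. Thus $\mathbb E\|p^\nu-q^{\hat\nu}\|_1^2\le16H^2(p_{L+1},q)$.
3. Let $S(w)=\sup_\lambda\|q^\lambda-q^{\hat\nu}\|_1\le2$. Replacing $\hat\nu$ by $\lambda$ increases each posterior probability of $x_1$ by a factor at most $N^6$. The calculation in item 1, applied to the fitted chain, gives $\mathbb E_qS\le XYN^{-4}$. The pointwise bound $p\le2q+2(\sqrt p-\sqrt q)^2$ then yields
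$$\mathbb ES^2\le4XYN^{-4}+8H^2(p_{L+1},q).$$

All three contributions are $\lesssim1/N$. This proves Lemma 4, and with it Theorem 1. ∎

## Appendix E: Proof of Proposition 1

For the first part, (6) and (7) show that row $i$ of $\hat P$ has $\ell^1$ error $\lesssim1/(\pi_i\sqrt N)$. Its entries are at least $1/(2XN)$, so
$$\mathrm{KL}(P_i\|\hat P_i)\le(1+\log(2XN))\,\|P_i-\hat P_i\|_1 .$$
By data processing,
$$D(\hat P)\le\frac{\log X}N+\sum_i\pi_i\,\mathrm{KL}(P_i\|\hat P_i)\lesssim N^{-1/2}.$$

For the second part, some grid model dominates $(1-1/N)(\nu,P)$. The window law $\hat q$ of the maximizer therefore satisfies $\sum_t\log(p_T/\hat q)(w_t)\le2T$. Apply Lemma 5 with a union bound over $\nu$ and the grid models. This gives (10) with $u\lesssim1$, and hence $H^2(p_T,\hat q)\lesssim1/N$. Lemma 4, whose proof does not use $a>1/2$, completes the argument. ∎

## Appendix F: Proof of Theorem 2

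Suppose that such a learner exists. Choose $\delta>0$ with $2\delta<1/2-a$ and $(\kappa+3)\delta<\varepsilon$, and put $d=\lfloor N^\delta\rfloor$. Consider the testing problem of Assumption 2 with
$$n_1=Nd,\qquad k_1=\lfloor\sqrt N\rfloor,\qquad n_2=d+1,\qquad k_2=\lfloor d^{1/3}\rfloor+1 .$$
These parameters lie in the conjectured hard range. Write $\omega=k_1/n_1$. All statements below are for large $N$.

### A. The hidden Markov model

Fix $S\subset\{1,\dots,d\}$ of size $k_2-1$. A state is a triple $(j,c,b)$, consisting of a position $j\le d$, a flag $c\in\{0,1\}$ and a bit $b$. The chain $P^\circ$ evolves as follows.

- The position advances cyclically. We call a full cycle a *row*.
- The flag is redrawn at the start of each row, and equals one with probability $\omega$.
- The bit is redrawn at every step. It equals one with probability $3/4$ if $c=1$ and $j\in S$, and with probability $1/2$ otherwise.

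The stationary distribution satisfies $\pi_{\min}\ge\omega/(4d)$, so Assumption 1 holds. Given the initial position, each visit count is binomial. Chernoff's inequality gives $\Pr[\mathcal E]\to1$.

The sensor first flips the flag with probability $(1-s)/2$, where $s=1/(4d)$. It then replaces the whole triple by a uniform one with probability $1/2$. Its matrix is symmetric, with all entries and all eigenvalues at least $1/(8d)$. Thus $\Gamma\le8d\log N$. The sensor does not depend on $S$.

Finally, let $P=(1-N^{-2})P^\circ+N^{-2}\mathbf 1\pi^{\mathsf T}$. This matrix is positive and has the same stationary distribution. Paths of length $N$ under $P$ and $P^\circ$ are within $1/N$ in total variation, so the learner's guarantee applies to $P$.

Let $\mathbb P$ be the output law under $P$, and let $\mathbb P^j$ be the output law under $P^\circ$ given the initial position $j$. Then $\mathbb P\ge\mathbb P^j/(2d)$. Let $\mathbb P_0^j$ be the law corresponding to $\mathbb P^j$ when $\omega=0$. It is explicit and does not depend on $S$.

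### B. Simulating the sensor

Let $\mathcal F_c$ be the law of the $d$ flipped flags in a row with flag $c$. Since
$$\mathcal F_1/\mathcal F_0\le\Big(\frac{1+s}{1-s}\Big)^d\le e^{2/3}<2,$$
the measure $2\mathcal F_0-\mathcal F_1$ is a probability law. It can be sampled by rejection from $\mathcal F_0$, with acceptance probability $1/2$.

Select one column of the bit matrix, and transform each matrix row as follows.

1. If the selected entry is one, draw $d$ flags from $\mathcal F_1$. Otherwise, draw them from $2\mathcal F_0-\mathcal F_1$.
2. Flip each of the other $d$ entries with probability $1/4$, and use these as the bits.
3. Attach the positions, and replace each triple by a uniform one with probability $1/2$.

An unplanted row has flag law $\mathcal F_0$ after step 1, independently of its fair bits. It therefore produces exactly the output of a hidden row with $c=0$. If the selected column is planted, a planted row produces exactly the output of a hidden row with $c=1$, where $S$ is the set of the other planted columns.

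### C. The test

A *trial* builds two records of length $N$ from disjoint sets of rows, with independent uniform initial positions. The learner is run on the first record and returns $Q$. The trial *fires* if the second record $y$, with initial position $j$, satisfies
$$Q(y)\ge N\,\mathbb P_0^j(y).$$
For each of the $d+1$ choices of column, run $\lceil\log N\rceil$ trials on disjoint rows. Declare the alternative if any trial fires. This takes polynomial time.

Under the null hypothesis, $y$ has law $\mathbb P_0^j$ and is independent of $Q$. By Markov's inequality, each trial fires with probability at most $1/N$. The false alarm probability therefore tends to zero.

Under the alternative, condition on the planted columns and select one of them. The trials use a fraction $o(1)$ of the rows. Drawing $m$ of $n_1$ two-coloured balls with and without replacement gives laws within $4m/n_1$ in total variation [13]. Up to an error $o(1)$, the records are therefore independent outputs of $(P^\circ,B)$.

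In each trial, with probability at least $2/3-o(1)$,
$$\mathrm{KL}(\mathbb P\|Q)\le K:=\Gamma^\kappa N^{1/2-\varepsilon}.$$
In that case $\mathbb E_{\mathbb P}(\log(\mathbb P/Q))_+\le K+1$. Hence $\log(\mathbb P/Q)(y)\le10(K+1)$ with conditional probability at least $0.9-o(1)$.

It remains to compare $\mathbb P^j$ with $\mathbb P_0^j$. At each position in $S$, the output bit has mean $5/8$ when $c=1$ and $1/2$ when $c=0$. The affinity $\sum\sqrt{fg}$ between the two row laws is thus at most $e^{-|S|/128}$. The affinity between their $\omega$-mixture and the null row law is at most
$$\sqrt{1-\omega}+e^{-|S|/128}\le1-\omega/4 .$$
A record contains at least $N/d-2$ complete independent rows. Put $A=N\omega/(4d)$. Markov's inequality applied to $\sqrt{\mathbb P_0^j/\mathbb P^j}$ gives
$$\mathbb P^j\big[\log(\mathbb P^j/\mathbb P_0^j)\le A\big]\le e^{A/2}(1-\omega/4)^{N/d-2}\to0 .$$

The number $A$ is of order $N^{1/2-2\delta}$, and $K=o(A)$ by the choice of $\delta$. In each trial, with probability at least $1/2$, we therefore have
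$$\log\frac{Q(y)}{\mathbb P_0^j(y)}\ge A-\log(2d)-10(K+1)\ge\log N .$$
Some trial thus fires with probability tending to one. Both error probabilities vanish, which contradicts Assumption 2. ∎
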